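\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{klemma}{Key Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wl}[1]{{#1}\text{-}\mathsf{WL}}
\newcommand{\ign}[1]{{#1}\text{-}\mathsf{IGN}}
\newcommand{\igns}[1]{{#1}\text{-}\mathsf{IGN}\text{s}}
\newcommand{\Cl}[1]{\mathsf{C}_{#1}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{The expressive power of $k$th-order invariant graph networks
without subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant graph networks of order $k$ ($\igns{k}$) distinguish the same graphs
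as the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$), although their layers
compare $2k$ vertices at a time. The proof subtracts one count from another.
We ask what remains true when the aggregation does not allow this, as with the
maximum. For networks and tests over the same semiring, we show that the
equivalence holds precisely when the semiring is a ring or has characteristic
zero. With max aggregation, the dimension needed to bound $\igns{k}$ doubles to
exactly $2k$. Our main result is that a little counting brings it back down: on
graphs of any size, these networks are bounded by the version of $\wl{k}$ that
counts only up to $k^2+1$. It follows that $\igns{k}$ with bounded aggregation
express exactly the properties definable in $k$-variable counting logic.
\end{abstract}

\section{Introduction}
What a graph neural network can distinguish depends both on which features it
aggregates and on how it aggregates them. Message-passing networks that add up
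features match the 2-dimensional Weisfeiler-Leman test
\citep{xu,morris}.\footnote{We use the non-folklore test throughout, so that
$\wl{k}$ corresponds to the $k$-variable counting logic $\Cl{k}$ \citep{cfi}.}
Many networks take a maximum instead \citep{hamilton}, or work over another
semiring in order to imitate dynamic programming \citep{dudzik}. For message
passing, the effect of such a change is easy to describe: the test changes in
the same way as the network. A maximum forgets multiplicities, and the
corresponding test collects sets of colours instead of multisets. Building on
\citet{barcelo}, this correspondence was worked out by \citet{cuenca}. They show
that networks which aggregate over neighbours and non-neighbours capture
$\Cl{2}$ when multiplicities are capped at a constant, and two-variable logic
without counting when multiplicities are ignored.

Here we consider the $k$th-order invariant graph networks ($\igns{k}$) of
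\citet{maron-ign}. To update a $k$-tuple $\bar v$, a layer aggregates over all
$k$-tuples $\bar v'$, separately for each equality pattern of the $2k$-tuple
$(\bar v,\bar v')$. These networks can simulate $\wl{k}$ \citep{maron-pp}. That
they can do no more was shown by \citet{chen} for $k=2$ and by \citet{geerts}
for all $k$; see also \citet{gr}. The difficulty lies in patterns that require
entries of $\bar v'$ to differ from entries of $\bar v$ which $\bar v'$ does not
retain. Written down directly, such a condition takes up to $2k$ variables.
\citet{geerts} gets by with $k$ variables by dropping these inequalities and
then removing the tuples that violate them. This is a subtraction, and it has no
counterpart for the maximum. We therefore ask: \emph{is subtraction the reason
why $\igns{k}$ are bounded by $\wl{k}$, and what bounds them in its absence?}

We first determine all semirings over which the networks and the test remain
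equally powerful. They are the rings and the semirings of characteristic zero.
Over every other semiring the networks are strictly stronger. For max
aggregation, the set-based test needs dimension exactly $2k$ to bound
$\igns{k}$.

We then show that the gap closes when the test may count slightly further than
the network. If the network counts up to $a$, it is bounded by the
$k$-dimensional test that counts up to $a+k^2$. The overhead is additive, and it
depends neither on the depth of the network nor on the size of the graphs. More
generally, dimension $2k-m$ and threshold $a+m^2$ suffice. Each layer costs a
number of rounds polynomial in $k$ and $\log a$. As a consequence, $\igns{k}$
with bounded aggregation capture $\Cl{k}$ uniformly, that is, with one sentence
for graphs of all sizes. This does not follow from the bound by ordinary
$\wl{k}$, because a first-order property of finite graphs can be invariant under
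$\wl{2}$ without being definable in $\Cl{2}$ \citep{hauke}.

The closest earlier result on trading inequalities for bounded counting that we
know of is by \citet{kk}. They translate the uniform one-dimensional fragment
with equality, over binary vocabularies, into $\Cl{2}$. In that fragment a block
of quantifiers leaves at most one variable free, whereas a layer of a $\ign{k}$
leaves $k$. Our proof borrows two classical ideas. One is algebraic closure from
model theory. The other is the counting argument behind the finite form of
Neumann's separation lemma \citep{birch}: if all orbits of a permutation group
have more than $|X||Y|$ points, then some group element moves $Y$ off $X$. In
our setting there is no group, and colour classes need not be regular, since
large counts are invisible to the test. Most of the work goes into finding parts
of a tuple on which enough regularity survives.

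\paragraph{Structure of the paper.}
Section~\ref{sec:background} defines the tests and networks over a semiring.
Section~\ref{sec:main} states and proves the results.
Section~\ref{sec:conclusion} describes what is left open.

\section{Background}\label{sec:background}
We write $[n]:=\{1,\ldots,n\}$ and use $\ms{\,}$ for multisets. Graphs are
finite, non-empty and directed, with vertex colours from a fixed finite set.
Graphs being compared may differ in size, but all our separating examples are
undirected, uncoloured and of equal size. Throughout, $k,\ell\geq 2$.

\subsection{Semirings}
Let $(S,+,\cdot,0,1)$ be a semiring with $0\neq 1$. For $r\in\mathbb N$, let
$r\cdot x$ be the sum of $r$ copies of $x$. We write $r\approx_S r'$ when
$r\cdot 1=r'\cdot 1$, in which case $r\cdot x=r'\cdot x$ for all $x\in S$. If
$\approx_S$ is equality, then $S$ has \emph{characteristic zero}. Otherwise the
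sequence $0,1,1+1,\ldots$ is eventually periodic, and there are a unique
\emph{threshold} $a\geq0$ and \emph{period} $p\geq 1$ such that $\approx_S$ is
the relation
\[
r\approx_{a,p}r'\quad:\Longleftrightarrow\quad
r=r',\ \text{ or }\ r,r'\geq a\text{ and }r\equiv r' \pmod p .
\]
We then say that $S$ has \emph{type} $(a,p)$. Such a semiring is a ring if and
only if $a=0$. The max-plus semiring $(\mathbb R\cup\{-\infty\},\max,+)$ and the
Boolean semiring have type $(1,1)$. Arithmetic on $\{0,\ldots,a\}$ that
saturates at $a$ has type $(a,1)$. All the relations $\approx_{a,p}$ are
compatible with sums and products.

\subsection{Weisfeiler-Leman}
Let $\approx$ be equality or one of the relations $\approx_{c,p}$. Two multisets
are \emph{$\approx$-equal} if every element has $\approx$-related multiplicities
in them. Applying a function to $\approx$-equal multisets gives $\approx$-equal
multisets.

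The $\ell$-dimensional test for $\approx$ colours the $\ell$-tuples of every
graph $G$. The colour $\chi^{(0)}(\bar v)$ is the isomorphism type of $\bar v$,
which records the colours of its entries and the equalities and edges between
them. The colour $\chi^{(t+1)}(\bar v)$ consists of $\chi^{(t)}(\bar v)$ and,
for each $i\in[\ell]$, the multiset
\[
\ms{\chi^{(t)}(\bar v[i/z])\mid z\in V(G)}
\]
taken up to $\approx$-equality. Here $\bar v[i/z]$ is $\bar v$ with $z$ in
position $i$. The test \emph{distinguishes} $G$ and $H$ in round $t$ if their
multisets of round-$t$ colours are not $\approx$-equal. We denote the tests for
$\approx_S$, $\approx_{c,p}$ and $\approx_{c,1}$ by $\wl{\ell}_S$,
$\wl{\ell}_{c,p}$ and $\wl{\ell}_c$. Thus $\wl{\ell}_c$ counts up to $c$, and
$\wl{\ell}_1$ is the set-based test.

We also need to compare partial tuples. An \emph{assignment} in $G$ is a map
$f:I\to V(G)$ with $I\subseteq[\ell]$. A $k$-tuple is an assignment with domain
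$[k]$. For $I\neq\emptyset$, we pad $f$ to an $\ell$-tuple $\bar f$ by putting
$f(\min I)$ in the positions outside $I$. For assignments $f,f'$ with domain
$I$, in the same graph or in different graphs, we write $f\sim_t f'$ if
$\chi^{(t)}(\bar f)=\chi^{(t)}(\bar f')$. The empty assignments of two graphs
are always $\sim_0$-related. They are $\sim_{t+1}$-related if the multisets
$\ms{\chi^{(t)}(z,\ldots,z)\mid z}$ of the two graphs are $\approx$-equal. A
\emph{$t$-class} is an equivalence class $[f]_t$ of $\sim_t$. For a class $K$
whose domain contains $I$, let $N(f,K)$ be the number of extensions of $f$, in
the graph of $f$, that belong to $K$.

\begin{observation}\label{obs:basic}
Let $f$ and $f'$ be assignments with domain $I$.
\begin{enumerate}
\item[(a)] If $f\sim_{t+1}f'$, then $f\sim_t f'$.
\item[(b)] If $f\sim_t f'$, then $f\circ\rho\sim_t f'\circ\rho$ for all
$J\subseteq[\ell]$ and $\rho:J\to I$. In particular, $\sim_t$ is preserved by
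restriction.
\item[(c)] If $f\sim_{t+r}f'$, and $K$ is a $t$-class with domain $J\supseteq I$
and $|J\setminus I|\leq r$, then $N(f,K)\approx N(f',K)$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (a) holds because $\chi^{(t+1)}$ determines $\chi^{(t)}$.

For (b), we show by induction on $t$ that $\chi^{(t)}(\bar v)$ determines
$\chi^{(t)}(\bar v\circ\rho)$ for every $\rho:[\ell]\to[\ell]$. This is clear
for $t=0$. For the step, fix $i$ and choose
$i'\notin\rho([\ell]\setminus\{i\})$. Let $\rho'$ agree with $\rho$, except that
$\rho'(i)=i'$. Then $(\bar v\circ\rho)[i/z]=\bar v[i'/z]\circ\rho'$. By
induction, the $i$th multiset of $\bar v\circ\rho$ is the image of the $i'$th
multiset of $\bar v$ under a fixed function, as required. Padding now gives (b)
for $J\neq\emptyset$. For $J=\emptyset\neq I$ and $t\geq1$, use that
$\chi^{(t-1)}(\bar f[1/z])$ determines $\chi^{(t-1)}(z,\ldots,z)$.

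For (c), the case $J=I$ is trivial. Let $J=I\cup\{i\}$. For $I=\emptyset$ the
claim holds by definition. Otherwise, by (b), the $t$-class of
$f\cup\{i\mapsto z\}$ is a function of $\chi^{(t)}(\bar f[i/z])$, and we apply
this function to the $i$th multisets of $\bar f$ and $\bar f'$. For larger $J$,
pick $i\in J\setminus I$, group the extensions by the $(t+r-1)$-class of their
restriction to $I\cup\{i\}$, and use induction together with the compatibility
of $\approx$ with sums and products.
\end{proof}

\subsection{Counting logics}
The logic $\Cl{k}$ has variables $x_1,\ldots,x_k$, atomic formulas for equality,
colours and edges, the Boolean connectives, and the quantifiers
$\exists^{\geq r}x_i$. The test $\wl{k}_c$ produces only finitely many colours
in each round, over all graphs, and each colour $\gamma$ is defined by a
$\Cl{k}$ formula $\psi_\gamma(x_1,\ldots,x_k)$. Both facts follow by induction.
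Indeed, a colour of round $t+1$ is specified by a colour of round $t$ and the
truth values of the formulas $\exists^{\geq r}x_i\,\psi_\gamma$, where
$r\leq c$, $i\in[k]$ and $\gamma$ is a colour of round $t$.

\subsection{Invariant graph networks over a semiring}
An \emph{equality pattern} $\mu$ is a partition of $[2k]$. We write
$(\bar v,\bar v')\in\mu$ if two entries of $(\bar v,\bar v')$ are equal exactly
when their positions lie in the same part. An equivariant layer over $S$ maps
features $\mathbf A_{\bar v}\in S^{q}$, indexed by $k$-tuples, to
\begin{equation}\label{eq:layer}
L(\mathbf A)_{\bar v}=\mathbf b_{\tau(\bar v)}+
\sum_{\mu}\mathbf W_\mu\sum_{\bar v':\,(\bar v,\bar v')\in\mu}\mathbf A_{\bar v'}.
\end{equation}
Here $\tau(\bar v)$ is the partition of $[k]$ given by the equalities in
$\bar v$, and the $\mathbf W_\mu$ and $\mathbf b_\tau$ are matrices and vectors
over $S$. A \emph{$\ign{k}$ over $S$} with $d$ layers is a map
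\[
F=M\circ\mathsf{Inv}\circ\sigma_d\circ L_d\circ\cdots\circ\sigma_1\circ L_1 .
\]
Its input is the one-hot encoding of the isomorphism types of the $k$-tuples of
$G$, and we write $F(G)$ for its output. Each $\sigma_i$ applies one arbitrary
function to the feature vector of every tuple. The map $\mathsf{Inv}$ sums the
features separately for each $\tau$, and $M$ is an arbitrary function. Over
$\mathbb R$ this is the model studied by \citet{geerts}, with more general
activations. We say that $\igns{k}$ over $S$ are \emph{bounded by} a test if
$F(G)=F(H)$ for every such $F$ whenever no round of the test distinguishes $G$
and $H$.

Our upper bounds use only that aggregation gives the same result on
$\approx_S$-equal multisets. The bounds for type $(1,1)$ therefore also cover
networks with real weights in which the sums over tuples are replaced by
coordinatewise maxima. Those for type $(a,1)$ cover all $a$-bounded aggregations
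in the sense of \citet{cuenca}.

\section{The expressive power of $k$-IGNs over semirings}\label{sec:main}
Over $\mathbb R$, the networks and the test are equally powerful
\citep{maron-pp,geerts}. Our first result says how far this extends.

\begin{theorem}\label{thm:dichotomy}
Let $S$ be a semiring. Any two graphs distinguished by $\wl{k}_S$ are
distinguished by a $\ign{k}$ over $S$. Conversely, $\igns{k}$ over $S$ are
bounded by $\wl{k}_S$ if and only if $S$ is a ring or has characteristic zero.
\end{theorem}

The main result supplies a bound for all the remaining semirings.

\begin{theorem}\label{thm:main}
Let $S$ have type $(a,p)$ with $a\geq1$, and let $0\leq m\leq k$. Then
$\igns{k}$ over $S$ are bounded by $\wl{(2k-m)}_{a+m^2,p}$. In particular, they
are bounded by $\wl{k}_{a+k^2,p}$. Moreover, there is an $R=O(k^5\log(k+a))$,
independent of the network and the graphs, such that $dR$ rounds determine the
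features and the output of every network with $d$ layers.
\end{theorem}

For max aggregation we can be more precise.

\begin{theorem}\label{thm:max}
Let $S$ have type $(1,1)$, and let $1\leq m\leq k$.
\begin{enumerate}
\item[(i)] $\igns{k}$ over $S$ are not bounded by $\wl{(2k-m)}_{c}$ for any
$c\in[m]$.
\item[(ii)] If $m\leq2$, they are bounded by $\wl{(2k-m)}_{m+1}$.
\item[(iii)] There are graphs that $\wl{k}_c$ distinguishes for every
$c\geq k+1$, but no $\ign{k}$ over $S$ does.
\end{enumerate}
\end{theorem}

Hence the dimension $2k$, given by Theorem~\ref{thm:main} for the set-based
test, is optimal. For $k=2$, the least threshold that suffices in dimension two
is three. By (i) and (iii), no threshold $c$ makes $\wl{k}_c$ exactly as
powerful as these networks. An exact characterisation does emerge when all
thresholds are allowed. We say that a network \emph{computes} a property of
graphs if it outputs $1$ precisely on the graphs, of any size, that have it.
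Properties of $k$-tuples are computed in the same way by a feature in the last
layer.

\begin{corollary}\label{cor:logic}
A property of graphs, or of $k$-tuples in graphs, is computed by a $\ign{k}$
over some semiring of period one if and only if it is definable in $\Cl{k}$.
\end{corollary}

The upper bounds rest on two lemmas. The first passes from counts to networks,
and follows the argument of \citet{chen} and \citet{geerts}.

\begin{lemma}\label{lem:transfer}
Consider a test of dimension $\ell\geq k$ whose relation $\approx$ is contained
in $\approx_S$. Suppose that for all $t$, all $k$-tuples
$\bar v\sim_{t+R}\bar w$, all patterns $\mu$ and all $t$-classes $K$ of
$k$-tuples,
\begin{equation}\label{eq:dagger}
\bigl|\{\bar v'\in K\mid(\bar v,\bar v')\in\mu\}\bigr|\approx_S
\bigl|\{\bar w'\in K\mid(\bar w,\bar w')\in\mu\}\bigr|,\tag{$\dagger$}
\end{equation}
where $\bar v'$ and $\bar w'$ range over the graphs of $\bar v$ and $\bar w$.
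Let $F$ be a $\ign{k}$ over $S$ with $d$ layers. Then its final features are
constant on $dR$-classes, and $F(G)=F(H)$ unless round $dR$ distinguishes $G$
and $H$.
\end{lemma}
\begin{proof}
The input is constant on $0$-classes. Suppose that the features take a constant
value $\mathbf x_K$ on each $t$-class $K$. The inner sum in~\eqref{eq:layer} is
then $\sum_K n_K\cdot\mathbf x_K$, where $n_K$ is the count
in~\eqref{eq:dagger}. The bias depends only on the $0$-class. So the next
features are constant on $(t+R)$-classes, and the first claim follows by
induction. Next, the number of $k$-tuples of a graph in a $dR$-class is the
multiplicity of one colour of round $dR$, namely that of their padded versions.
If these numbers are $\approx$-related for $G$ and $H$, then $\mathsf{Inv}$
gives the same result on both.
\end{proof}

The second lemma deals with the inequalities in $\mu$. Let $u$ be an assignment
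in $G$ with domain $U$, and let $X\subseteq V(G)$. An extension of $u$
\emph{avoids} $X$ if none of its values at positions outside $U$ lies in $X$.
Let $N(u,K;X)$ be the number of such extensions in the class $K$. Given $u'$,
also with domain $U$, and $X'$ in $H$, we call $(u,X)$ and $(u',X')$
\emph{$T$-matched} if there is a bijection $\pi:X\to X'$ such that
\[
u\cup h\sim_T u'\cup(\pi\circ h)\qquad
\text{for all }J\subseteq[\ell]\setminus U\text{ and }h:J\to X .
\]

\begin{klemma}
Let $a,p,j\geq1$, $m\geq0$ and $c\geq a+jm$. There is an
$R_0=O(j^4(m+1)\log(c+1))$, depending only on $j$, $m$ and $c$, for which the
following holds in $\wl{\ell}_{c,p}$. If $(u,X)$ and $(u',X')$ are
$(t+R_0)$-matched, $|X|\leq m$ and $\ell-|U|\leq j$, then
\[
N(u,K;X)\approx_{a,p}N(u',K;X')
\]
for every $t$-class $K$ of $\ell$-tuples.
\end{klemma}

Here the test has no spare position in which to keep a vertex of $X$ while it
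inspects a tuple of $K$. When subtraction is available, none is needed. If $K$
has domain $D$, we expand
$\prod_{i\in D\setminus U}\bigl(1-\sum_{x\in X}\mathbf 1_{e(i)=x}\bigr)$ and sum
over the extensions $e\in K$ of $u$. This gives
\begin{equation}\label{eq:ie}
N(u,K;X)=\sum_{J\subseteq D\setminus U}(-1)^{|J|}\sum_{h:J\to X}N(u\cup h,K).
\end{equation}

\begin{example}\label{ex:star}
In an undirected graph, the number of edges that miss two distinct vertices
$v_1$ and $v_2$ is $|E|-\deg(v_1)-\deg(v_2)+\mathbf 1_{v_1v_2\in E}$. Let $v_1$
be the centre of a large star and $v_2$ a leaf. Adding an edge disjoint from the
star changes this number from $0$ to $1$, but changes none of the four terms
once they are capped at $c$. The remedy is to count a finer class of edges: the
new edge is the only one whose endpoints both have degree one. If there are few
such edges, they can be counted exactly and subtraction works again. If there
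are many, then two vertices cannot meet them all.
\end{example}

The proof of the Key Lemma splits the positions of an arbitrary tuple according
to these two cases. We postpone it to Section~\ref{sec:key}.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:logic}}
\label{sec:proofmain}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=2k-m$ and $c=a+m^2$, and take $R_0$ from the Key Lemma with
$j=\max\{m,1\}$. By Lemma~\ref{lem:transfer}, it is enough to
verify~\eqref{eq:dagger} for $R=R_0+k$. Fix $\mu$ and a $t$-class $K$. Split
$\bar v'$ into its first $k-m$ entries $\bar y$ and its last $m$ entries
$\bar z$. For an $\ell$-tuple $(\bar v,\bar y)$, let
\[
\Phi(\bar v,\bar y):=
\bigl|\{\bar z\mid(\bar y,\bar z)\in K,\ (\bar v,\bar y,\bar z)\in\mu\}\bigr|.
\]
We claim that $(\bar v,\bar y)\sim_{t+R_0}(\bar w,\bar y')$ implies
$\Phi(\bar v,\bar y)\approx_{a,p}\Phi(\bar w,\bar y')$.

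The two tuples satisfy the same equalities. If these are not the ones prescribed
by $\mu$, both counts are zero. Otherwise, identify $\bar z$ with the
$\ell$-tuple
\[
e=(v_1,\ldots,v_{k-m},\bar y,\bar z).
\]
Let $U$ consist of the first $2(k-m)$ positions and the positions of those $z_i$
that $\mu$ equates with an entry of $\bar v$. Let $u$ give these positions their
prescribed values, and let $X=\{v_{k-m+1},\ldots,v_k\}$. Then $\bar z$ is
counted by $\Phi(\bar v,\bar y)$ if and only if
\begin{itemize}
\item $e$ extends $u$ and avoids $X$, and
\item the equalities among the entries of $e$ are those prescribed by $\mu$, and
the last $k$ entries of $e$ form a tuple in $K$.
\end{itemize}
Indeed, the only pairs of entries that occur together in neither
$(\bar v,\bar y)$ nor $e$ consist of some $z_i$ and some $v_{i'}$ with
$i'>k-m$, and the first condition takes care of these. By
Observation~\ref{obs:basic}(b), the second condition describes a union of
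$t$-classes.

Define $u'$ and $X'$ from $(\bar w,\bar y')$ in the same way, and let
$\pi(v_i)=w_i$. Any $u\cup h$ and $u'\cup(\pi\circ h)$ are of the form
$(\bar v,\bar y)\circ\rho$ and $(\bar w,\bar y')\circ\rho$ for a common $\rho$.
So $(u,X)$ and $(u',X')$ are $(t+R_0)$-matched, and the Key Lemma proves the
claim.

Now let $\bar v\sim_{t+R}\bar w$. By Observation~\ref{obs:basic}(c), their
numbers of extensions in each $(t+R_0)$-class of $\ell$-tuples are related by
$\approx_{c,p}$, and hence by $\approx_{a,p}$. Together with the claim, this
gives $\sum_{\bar y}\Phi(\bar v,\bar y)\approx_{a,p}
\sum_{\bar y'}\Phi(\bar w,\bar y')$, which is~\eqref{eq:dagger}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logic}]
Let $F$ have $d$ layers over a semiring of type $(a,1)$, and let $c=a+k^2$. By
Theorem~\ref{thm:main}, a property of tuples computed by $F$ is a union of
colours of $\wl{k}_c$ in round $dR$. It is thus defined by a finite disjunction
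of formulas $\psi_\gamma$. By the same theorem and
Observation~\ref{obs:basic}(c), $F(G)$ is determined by the $(dR+k)$-class of
the empty assignment of $G$. This class is determined by the finitely many
sentences $\exists^{\geq r}x_1\exists x_2\cdots\exists x_k\,\psi_\gamma$, where
$r\leq c$ and $\gamma$ is a colour of constant tuples in round $dR+k-1$. So the
property is defined by a Boolean combination of these sentences.

Conversely, take a $\Cl{k}$ formula whose quantifiers count to at most
$a\geq1$, and work in arithmetic saturating at $a$. We keep one $0/1$ feature
for each subformula. Atomic formulas are read off the input, and connectives are
evaluated by the activations. The relation ``$\bar v'$ agrees with $\bar v$
outside position $i$'' is a disjoint union of equality patterns, and so is the
identity. Hence a layer can retain all features and count, up to $a$, the
witnesses for $\exists^{\geq r}x_i$. The activation compares the result with
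$r$. For a sentence, $M$ tests whether one of the final sums is non-zero.
\end{proof}

\begin{remark}
A layer can also count the tuples $\bar y$ with $(\bar x,\bar y)\in\mu$ that
satisfy a given $\Cl{k}$ formula. Hence, on finite graphs, $\Cl{k}$ is closed
under the quantifiers ``there are at least $r$ tuples $\bar y$ with
$(\bar x,\bar y)\in\mu$''. In particular, the five-variable formula that
illustrates the difficulty in Example~1 of \citet{geerts} is equivalent to a
single $\Cl{3}$ formula.
\end{remark}

\subsection{Proof of the key lemma}\label{sec:key}
We first study one $\ell$-tuple $e$ of $H$ that extends $u'$. All sets of
positions denoted by $I$, $A$ or $D$ below contain $U$, so at most $j$ positions
lie outside them. We abbreviate $I\cup\{i\}$ to $I+i$. For $i\notin I$, let
\[
b_s(I,i):=N\bigl(e|_I,[e|_{I+i}]_s\bigr)\geq 1 .
\]
This is the number of vertices that, after $s$ rounds, look like $e(i)$ relative
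to $e|_I$. By Observation~\ref{obs:basic}(a) and (b), it cannot increase when
$s$ or $I$ grows.

Call $I$ \emph{$s$-closed} if $b_s(I,i)\geq c$ for all $i\notin I$. An
$s$-closed set is $s'$-closed for all $s'\leq s$. Starting from any $I$, keep
adding a position $i$ with $b_s(I,i)<c$ to the current set $I$ until none is
left. The result is $s$-closed. By monotonicity, the process never leaves an
$s$-closed superset of the initial set. It therefore ends in the least such
superset, which we denote by $\cl_s(I)$.

Within a closure the test knows all counts exactly, even those far above its
threshold.

\begin{observation}\label{obs:exact}
Let $D=\cl_s(I)$, $q>s$ and $K=[e|_D]_q$. If $f$ and $f'$ have domain $I$ and
$f\sim_{q+j}f'$, then $N(f,K)=N(f',K)\leq c^j$.
\end{observation}
\begin{proof}
We show by induction on $r=|D\setminus I|$ that $f\sim_{q+r}f'$ implies
$N(f,K)=N(f',K)\leq c^r$. This is clear for $r=0$, so let $r>0$. If
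$f\not\sim_q e|_I$, both counts are zero. Assume therefore that
$f\sim_q e|_I$.

Choose $i\in D\setminus I$ with $b_s(I,i)<c$, and note that $\cl_s(I+i)=D$.
Every member of $K$ restricts to a member of $E:=[e|_{I+i}]_s$. Since $q>s$,
Observation~\ref{obs:basic}(c) gives $N(f,E)\approx_{c,p}b_s(I,i)$, and so
$N(f,E)<c$. Split $E$ into $(q+r-1)$-classes $E'$. For each of them we have
$N(f,E')\approx_{c,p}N(f',E')$ and $N(f,E')<c$, so the two numbers are equal. By
induction, all members of $E'$ have the same number of extensions in $K$, and
this number is at most $c^{r-1}$. Summing over $E'$ proves the claim.
\end{proof}

Outside a closed set there is room to avoid $X$. We cannot simply fill one
position at a time, because one choice may force a later entry into $X$. We
instead fill a minimal closed group of positions at once. Each entry of such a
group determines the others up to an exactly known number of possibilities. This
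prevents any one vertex from occurring in too many extensions. Let
\[
\lambda:=1+\frac1{jm+1},\qquad P:=j(jm+1)\lceil\log_2(c+1)\rceil,\qquad
B:=(P+1)j+1 .
\]
Then $jm\lambda<jm+1$. Also $\lambda^{jm+1}\geq2$, and hence $\lambda^P>c^j$.

\begin{observation}\label{obs:avoid}
Let $A\neq[\ell]$ be $(s+B)$-closed, and let $f$ be an assignment in $G$ with
$f\sim_{s+B+1}e|_A$. Then there is an $s$-closed set $D\supsetneq A$ such that
$N(f,[e|_D]_{s+1};X)\geq a$.
\end{observation}
\begin{proof}
Let $D$ be inclusion-minimal among the $s$-closed proper supersets of $A$. It
exists because $[\ell]$ is $s$-closed. By minimality, $\cl_s(A+i)=D$ for every
$i\in D\setminus A$, so Observation~\ref{obs:exact} applies to each of the sets
$A+i$. For $q>s$, let
\[
K_q:=[e|_D]_q\qquad\text{and}\qquad
\delta_q:=\max_{i\in D\setminus A}N(e|_{A+i},K_q).
\]
We have $1\leq\delta_q\leq c^j$. Since $\lambda^P>c^j$, there is a
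$q=s+1+\nu j$ with $0\leq\nu<P$ such that
\begin{equation}\label{eq:plateau}
\delta_q\leq\lambda\,\delta_{q+j}.
\end{equation}
Note that $q+2j\leq s+B$. We count the extensions of $f$ in $K_{q+j}$.

Let $i$ attain the maximum defining $\delta_{q+j}$. The set $A$ is
$(q+2j)$-closed, and $f\sim_{q+2j+1}e|_A$. By Observation~\ref{obs:basic}(c),
$f$ has at least $c$ extensions in $[e|_{A+i}]_{q+2j}$. By
Observation~\ref{obs:exact}, each of them has exactly $\delta_{q+j}$ extensions
in $K_{q+j}$. Hence
\[
N(f,K_{q+j})\geq c\,\delta_{q+j}.
\]

Next, take any $i'\in D\setminus A$ and $x\in X$, and let
$f_x=f\cup\{i'\mapsto x\}$. If $f_x$ has an extension in $K_{q+j}$ at all, then
$f_x\sim_{q+j}e|_{A+i'}$. In that case, $K_{q+j}\subseteq K_q$,
Observation~\ref{obs:exact} and~\eqref{eq:plateau} give
\[
N(f_x,K_{q+j})\leq N(f_x,K_q)=N(e|_{A+i'},K_q)\leq\lambda\,\delta_{q+j}.
\]
There are at most $jm$ pairs $(i',x)$. Since $c-jm\lambda>a-1\geq0$, we obtain
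\[
N(f,K_{q+j};X)\geq(c-jm\lambda)\,\delta_{q+j}>a-1 .
\]
The left-hand side is an integer and $K_{q+j}\subseteq K_{s+1}$, so the claim
follows.
\end{proof}

We can now prove the Key Lemma, with $R_0:=jB+j+1$. Let $T:=t+jB$, so that
$(u,X)$ and $(u',X')$ are $(T+1+j)$-matched. By
Observation~\ref{obs:basic}(c), corresponding terms of~\eqref{eq:ie} are
congruent modulo $p$. So $N(u,K;X)\equiv N(u',K;X')\pmod p$. It remains to show
that the two counts are equal when one of them is below $a$. By symmetry, it is
enough to prove
\begin{equation}\label{eq:goal}
N(u,K;X)<a\ \Longrightarrow\ N(u',K;X')\leq N(u,K;X).\tag{$\ddagger$}
\end{equation}

Assume that $N(u,K;X)<a$, and let $e\in K$ be any extension of $u'$ that avoids
$X'$. Taking closures with respect to $e$, let $A=\cl_T(U)$ and
$K'=[e|_A]_{T+1}$. For all $J\subseteq A\setminus U$ we have
$\cl_T(U\cup J)=A$. By Observation~\ref{obs:exact}, corresponding terms
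of~\eqref{eq:ie} for $K'$ are therefore equal as integers. Thus
\begin{equation}\label{eq:core}
N(u,K';X)=N(u',K';X')\geq1 .
\end{equation}

Suppose that $A\neq[\ell]$. By~\eqref{eq:core}, some $f\in K'$ extends $u$ and
avoids $X$. Observation~\ref{obs:avoid}, with $s=T-B$, extends $f$ to a larger
$s$-closed domain $D$ and into $[e|_D]_{s+1}$, still avoiding $X$. If
$D\neq[\ell]$, these are the hypotheses needed to apply the observation again
with $s=T-2B$, and so on. After at most $j$ steps the domain is $[\ell]$, and
$s\geq t$ throughout. The last step gives at least $a$ extensions of $u$ that
avoid $X$ and lie in $[e]_{s+1}\subseteq K$. This contradicts $N(u,K;X)<a$.

Hence $A=[\ell]$ for every choice of $e$. So~\eqref{eq:core} holds for every
$(T+1)$-class $K'\subseteq K$ that contributes to $N(u',K;X')$. Summing over
these classes gives~\eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
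The separating examples are built from cliques. For $r\geq2$, let $Q(g,r)$ be
the disjoint union of $g$ cliques on $r$ vertices. When isolated vertices are
added to such a graph, the \emph{shape} of an assignment records which of its
values are equal, which are isolated, and which lie in the same clique.

\begin{observation}\label{obs:cliques}
Let $G$ and $H$ be graphs of equal size, obtained by adding at least $c+\ell$
isolated vertices to each of
\begin{enumerate}
\item[(a)] $Q(1,r)$ and $Q(1,r+p)$, where $r\geq c+\ell-1$; or
\item[(b)] $Q(g,r)$ and $Q(g+1,r)$, where $r(g-\ell+1)\geq c$ and $p=1$.
\end{enumerate}
Then, in $\wl{\ell}_{c,p}$, assignments of the same shape are $\sim_t$-related
for all $t$, and no round distinguishes $G$ and $H$.
\end{observation}
\begin{proof}
Take an assignment with fewer than $\ell$ positions, and count the ways to fill
one more position so as to obtain a given shape. The count is $0$, $1$, the
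number of unused isolated vertices, the number of unused vertices in a clique
already met, or the number of vertices in cliques not yet met. For two
assignments of the same shape, these counts are equal, or they are both at least
$c$ and congruent modulo $p$. The shape determines the isomorphism type, so the
first claim follows by induction on $t$. The number of $\ell$-tuples of a given
shape is a product of such counts, which gives the second claim.
\end{proof}

\paragraph{Simulating the test.}
We follow \citet{maron-pp}. Fix $G$ and $H$, and suppose that the features are a
one-hot encoding of the round-$t$ colours of $\wl{k}_S$ that occur in them. As
in the proof of Corollary~\ref{cor:logic}, one layer retains these features and
sums them over $\bar v[i/z]$, for each $i$. It thereby computes every
multiplicity up to $\approx_S$. The activation turns this into a one-hot
encoding of the next colouring. Finally, $\mathsf{Inv}$ computes the
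multiplicities of all colours up to $\approx_S$.

\paragraph{Rings and characteristic zero.}
Here $\approx_S$ is equality or congruence modulo $p$, so it respects
subtraction, and the idea of \citet{geerts} applies. Use the construction in
Section~\ref{sec:proofmain} with $m=\ell=k$. The two counts in~\eqref{eq:dagger}
are then both zero, or they are $N(u,K;X)$ and $N(u',K;X')$. If
$\bar v\sim_{t+k}\bar w$, corresponding terms of~\eqref{eq:ie} are
$\approx_S$-related by Observation~\ref{obs:basic}(b) and (c).
So~\eqref{eq:dagger} holds with $R=k$, and Lemma~\ref{lem:transfer} applies.

\paragraph{All other semirings.}
Let $S$ have type $(a,p)$ with $a\geq1$. Take $G$ and $H$ from
Observation~\ref{obs:cliques}(a), with $\ell=k$, $c=a$ and $r=a+k-1$. They are
not distinguished by $\wl{k}_S$. Consider the pattern in which $\bar v$ has
distinct entries and $\bar v'=(v_1,\ldots,v_{k-1},z)$, with $z$ not in $\bar v$.
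At a $k$-clique $\bar v$, summing the input feature ``$\bar v'$ is a
$k$-clique'' gives $(a-1)\cdot1$ in $G$ and $(a-1+p)\cdot1$ in $H$. These
elements of $S$ are different. Let the activation return $1$ at $k$-cliques with
the first value, and $0$ elsewhere. The sum over all tuples with distinct
entries is then $0$ in $H$. In $G$ it is a positive multiple of $1$, which is
non-zero because $a\geq1$.\qed

\begin{remark}\label{rem:tight}
The product $jm$ in the Key Lemma is asymptotically optimal as $m/j$ grows. Let
$j=\ell=k\leq m$ and $a=p=1$. Apply Observation~\ref{obs:cliques}(b) to $Q(m,k)$
and $Q(m+1,k)$, with $c=k(m-k+1)$. Let $U=\emptyset$, and let $X$ and $X'$
contain one vertex from each of $m$ cliques. These are $T$-matched for all $T$.
Yet no $k$-clique avoids $X$, and one avoids $X'$. So the threshold $km+1$
suffices and $k(m-k+1)$ does not. This is the situation of a layer from order
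$k$ to order $m$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:max}}
\paragraph{Part (i).}
Apply Observation~\ref{obs:cliques}(a) with $r=2k-1$, $p=1$, $\ell=2k-m$ and
$c\leq m$. The test does not distinguish $G$ and $H$. Only $H$ contains two
disjoint $k$-cliques. One layer detects this, using the pattern in which all
$2k$ entries are distinct.

\paragraph{Part (ii).}
The case $m=1$ is part of Theorem~\ref{thm:main}, so let $m=2$ and $c=3$. Fix
$G$ and $H$. On their finitely many assignments, the relations $\sim_t$ are
eventually constant. We work with the limit $\sim$ and omit round numbers. The
proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{thm:main} apply unchanged to
$\sim$. So it is enough to prove the Key Lemma for $\sim$, with $j=m=2$,
$a=p=1$ and $c=3$. Let $e\in K$ extend $u'$ and avoid $X'$. By symmetry, all we
need is an extension of $u$ in $K$ that avoids $X$.

The derivation of~\eqref{eq:core} did not use the lower bound on $c$. Thus $u$
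has an extension in $[e|_A]$ that avoids $X$, where $A=\cl(U)$. If $A=[\ell]$,
we are done. If $A+i$ is closed for some $i\notin A$, we can fill the remaining
positions one at a time, passing only through closed sets. Each step offers at
least three vertices, one of which lies outside $X$.

In the remaining case, $U$ is closed, two positions $i$ and $i'$ lie outside it,
and neither $U+i$ nor $U+i'$ is closed. View each extension $f\in K$ of $u$ as
an arc from $f(i)$ to $f(i')$. Let $Z_1$ be the set of vertices $z$ with
$u\cup\{i\mapsto z\}\sim e|_{U+i}$, and define $Z_2$ likewise for $i'$. Both
sets have at least three elements, and by Observation~\ref{obs:basic}(b) they
are equal or disjoint. By Observation~\ref{obs:exact}, all vertices of $Z_1$
have out-degree $b(U+i,i')\in\{1,2\}$, and all vertices of $Z_2$ have in-degree
$b(U+i',i)\in\{1,2\}$.

Suppose that $X$ meets every arc. If $Z_1$ and $Z_2$ are disjoint, or if the
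arcs are loops, then each vertex meets at most a third of the arcs. This
contradicts $|X|\leq2$. So $Z_1=Z_2$ and there are no loops. Each vertex now
meets at most a fraction $2/|Z_2|$ of the arcs, whence $|Z_2|\leq4$. Relative to
any $z\in Z_1$, the set $Z_2$ splits into $z$, its one or two out-neighbours,
and at most two other vertices. All three numbers are below the threshold. By
Observation~\ref{obs:basic}(c), the corresponding set in $H$ therefore also has
$|Z_2|$ elements. Hence $N(u,K)=|Z_2|\,b(U+i',i)=N(u',K)$. The other terms
of~\eqref{eq:ie} agree by Observation~\ref{obs:exact}. So
$N(u,K;X)=N(u',K;X')\geq1$, a contradiction.

\paragraph{Part (iii).}
The graphs $G=Q(4k,2k-1)$ and $H=Q(4k-2,2k)$ have equal size. A $(k-1)$-clique
extends to a $k$-clique in $k$ ways in $G$, and in $k+1$ ways in $H$. So
$\wl{k}_c$ distinguishes them in one round when $c\geq k+1$.

Let $\bar v$ and $\bar w$ have the same isomorphism type, each in either graph,
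and let $(\bar v,\bar v')\in\mu$. We construct a tuple $\bar w'$ with the
isomorphism type of $\bar v'$ such that $(\bar w,\bar w')\in\mu$. Treat each
component $C$ met by $\bar v'$ separately. If $\bar v$ and $\bar v'$ share a
vertex in $C$, then together they have at most $2k-1$ vertices there. We send
each shared $v_i$ to $w_i$, and the other vertices of $\bar v'$ in $C$ to
distinct vertices outside $\bar w$ in the corresponding component. If they share
no vertex in $C$, we send the vertices of $\bar v'$ in $C$ injectively into a
component of their own that is disjoint from $\bar w$. This is possible because
both graphs have at least $2k$ components.

Over $S$, a sum depends only on the set of its summands. By induction on the
layers, features therefore depend only on isomorphism types. The same types
occur in $G$ and $H$, so $F(G)=F(H)$ for every $F$.\qed

\section{Conclusion}\label{sec:conclusion}
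The equivalence of $\igns{k}$ and $\wl{k}$ holds over exactly those semirings in
which counts can be subtracted, either within the semiring or because it records
them faithfully. With max aggregation, equality patterns double the dimension
needed to bound the networks. Counting up to $k^2+1$ is enough to undo this, and
bounded aggregation as a whole gives precisely $\Cl{k}$.

Two quantitative questions remain open. For max aggregation, the least threshold
that suffices in dimension $k$ is three when $k=2$, but for $k\geq3$ we have
only placed it between $k+1$ and $k^2+1$. By Remark~\ref{rem:tight}, a
subquadratic bound would have to use that the avoided tuple is not much longer
than the aggregated one. We also have not optimised the number of rounds per
layer, which is $k-1$ for exact counting \citep{geerts}.

\end{document}
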